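# Approximate measure correction and distance to monotonicity with $2^{\tilde O(m^{1/4})}$ queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set function learned with the Choquet kernel need not be monotone, and correcting it is an isotonic regression problem with $2^m$ unknowns, where $m$ is the number of attributes. Earlier methods for general functions cost $2^{\tilde O(\sqrt m)}$, even for estimating the distance to monotonicity to a fixed accuracy. We reduce this cost to $2^{\tilde O(m^{1/4})}$. For a $[0,1]$-valued function on the Boolean cube and a known product distribution, $m^{O(m^{1/4}/\varepsilon)}$ nonadaptive queries and arithmetic operations estimate the $L_1$ distance to monotonicity within $\varepsilon$. For small fixed $\varepsilon$, this matches the known nonadaptive lower bound up to a logarithmic factor in the exponent. At fixed accuracy, the cost $2^{\tilde O(m^{1/4})}$ per point also suffices to return the exact values of a nearly optimal monotone correction, with any inverse polynomial failure probability on a random point. For $q$-additive games, the isotonic regression can be evaluated at cost $m^{O(\sqrt q/\varepsilon^2)}$ per point, with a root mean square error of $\varepsilon$ standard deviations of the game. The upper bounds extend to attributes with finitely many ordered levels.

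**KEYWORDS**
Choquet kernels, distance to monotonicity, isotonic regression, measure correction, tolerant testing

## 1 | INTRODUCTION

In many prediction tasks, the direction in which each attribute acts is known in advance. A higher income should not lower a credit rating, and an additional symptom should not lower a risk score. The Choquet integral respects such knowledge if its set function is monotone, which amounts to $m2^{m-1}$ inequalities for $m$ attributes.

Fallah Tehrani, Strickert, and Ahrens (2020) handle these inequalities in two steps:

- They learn a set function without constraints, using a kernel that can be evaluated in polynomial time.
- They replace it by a closest monotone set function in the $L_1$ or $L_2$ sense.

The first step gives cheap access to any single value of the learned set function. The second step, called measure correction, works on all $2^m$ values. We ask how many values must be inspected to compute one corrected value, or to find out how large the correction has to be. For Boolean functions, the latter question is known as tolerant monotonicity testing. For small fixed accuracy, its nonadaptive query complexity was known to lie between $2^{\Omega(m^{1/4})}$ (Chen, De, Li, Nadimpalli, & Servedio, 2024) and $2^{\tilde O(\sqrt m)}$ (Lange & Vasilyan, 2023).

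We show that the exponent $1/4$ is the correct one. For binary attributes with a known product distribution, the results are as follows.

- For $[0,1]$-valued functions and fixed accuracy, the $L_1$ and $L_2$ corrections can be approximated at cost $2^{\tilde O(m^{1/4})}$ per point (Theorem 1). The answers can be made to coincide with one exactly monotone, nearly optimal function, except with inverse polynomial probability on a random point (Theorem 2).
- For $q$-additive games, the $L_2$ correction can be approximated in mean square, relative to the variance of the game, at polynomial cost when $q$ and the accuracy are fixed (Theorem 1). The exponent grows as $\sqrt q$, although such a game has about $m^q$ coefficients.
- The $L_1$ distance of a $[0,1]$-valued function to monotonicity can be estimated within $\varepsilon$ by $m^{O(m^{1/4}/\varepsilon)}$ nonadaptive queries (Theorem 3).

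The exponent comes from two square roots. We replace the constraints by a penalty whose curvature is of order $m$. In a suitable kernel norm, the curvature drops to order $\sqrt m$, while all $[0,1]$-valued monotone functions still have bounded norm. An accelerated gradient method then needs only about $m^{1/4}$ steps, and each step multiplies the cost of evaluating one point by a polynomial.

Section 2 reviews earlier work, and Section 3 fixes the setting. Sections 4 and 5 develop the penalty, the kernel norm, and the iteration. Section 6 treats measure correction, and Section 7 treats the distance to monotonicity.

## 2 | RELATED WORK

Earlier approaches to the correction problem fall into two groups.

- **Approaches that process the whole order.** Isotonic regression on a directed acyclic graph is solvable in time polynomial in the size of the graph (see Kyng, Rao, & Sachdeva, 2015). For set functions, this size is exponential in $m$.
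- **Approaches based on local matchings and learning.** Lange, Rubinfeld, and Vasilyan (2022) correct a Boolean function on the uniform cube at cost $2^{\tilde O(\sqrt m)}$ per point. They change it by at most twice the optimum plus a small constant. Lange and Vasilyan (2023) reach the optimum plus $\varepsilon$ in time $2^{\tilde O(\sqrt m/\varepsilon)}$, by convex optimization over polynomials of low degree.

To our knowledge, the last bound is the best previous one for additive distance estimation. Methods that learn the function cannot improve its dependence on $m$, because learning monotone functions to small constant error requires $2^{\Omega(\sqrt m)}$ queries (Blais, Canonne, Oliveira, Servedio, & Tan, 2015). With polynomially many queries, the distance can be approximated within a factor $\tilde O(\sqrt m)$ (Pallavoor, Raskhodnikova, & Waingarten, 2022).

Our proof combines several known ideas:

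- Lemma 1(a) is the influence bound for monotone functions underlying Bshouty and Tamon (1996).
- On the uniform cube, Lemma 2(b) is the directed Poincaré inequality of Fei and Ferreira Pinto (2025). Our proof is a discrete version of their dynamical argument, which originates in Ferreira Pinto (2024).
- Acceleration and smoothing are due to Nesterov (1983, 2005). Vaswani, Bach, and Schmidt (2019) showed that acceleration tolerates noise proportional to the gradient.
- Simulating rounds of a local computation by queries goes back to Parnas and Ron (2007).

The new step is to run the accelerated method on the full function space, in a norm whose kernel can be sampled locally, without ever storing an iterate. All ingredients of the upper bounds are proved below, apart from the classical formula for isotonic regression on a chain.

## 3 | NONADDITIVE MEASURES AND MONOTONE FUNCTIONS

### 3.1 | The correction problem

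A *game* on $C=\{1,\dots,m\}$ is a function $v:2^C\to\mathbb R$ with $v(\emptyset)=0$. It is a *capacity* if it is monotone and $v(C)=1$. It is *$q$-additive* if its Möbius transform vanishes on sets with more than $q$ elements. The dual solution for the Choquet kernel

$$K_q(x,x')=\sum_{1\le |B|\le q}\ \min_{i\in B}x_i\ \min_{i\in B}x'_i$$

defines the $q$-additive game $v(A)=\sum_j\alpha_jy_jK_q(x^{(j)},\mathbf 1_A)$. Each of its values can be computed in polynomial time (Fallah Tehrani et al., 2020, Theorem 1).

We work in a setting that contains both set functions and scores on ordinal attributes. Let $\Omega=\Omega_1\times\dots\times\Omega_m$, where each $\Omega_i$ is a chain with at most $L$ elements and $m,L\ge2$. Let $P$ be a known product distribution on $\Omega$ with positive weights. Inner products, norms, and variances refer to $P$, and $\|\cdot\|=\|\cdot\|_2$.

Write $\mathcal M$ for the convex cone of monotone (nondecreasing) functions on $\Omega$, and $\Pi$ for the $L_2$ projection onto $\mathcal M$. Thus $\Pi f$ is the isotonic regression of $f$. Put

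$$D_p(f)=\min_{h\in\mathcal M}\|h-f\|_p,\qquad p\in\{1,2\}.$$

A function has *order $q$* if it is a sum of functions that each depend on at most $q$ attributes, where $q\ge1$. Every $q$-additive game has order $q$.

Suppose that $f$ takes values in $[0,1]$. Clipping a monotone function $h$ to $[0,1]$ preserves monotonicity and increases $|h-f|$ nowhere. Hence $\Pi f$ and some $L_1$ minimizer take values in $[0,1]$. If $f$ is also a game with $f(C)=1$, then resetting the two extreme values of the clipped function gives a capacity that is no farther from $f$.

**Definition.** A *local evaluator* draws a random seed, independently of $f$. Together, the seed and $f$ determine a function $g$ on $\Omega$, called the output. Given $x$, the evaluator computes $g(x)$ by querying $f$ at points that depend only on $x$ and the seed. Its *cost* is the largest number of queries and operations needed for one point.

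Real arithmetic and sampling from one-dimensional distributions have unit cost. The symbol $\mathbb E$ denotes expectation over the algorithm's random choices. Averages over $P$ are written as integrals.

### 3.2 | The energy of a monotone function

Let $E_i$ average a function over attribute $i$. The operators $E_i$ are commuting orthogonal projections. Define

$$\Delta=\sum_{i=1}^m(1-E_i),\qquad \mathcal E(g)=\langle g,\Delta g\rangle=\sum_{i=1}^m\|g-E_ig\|^2 .$$

The eigenvalues of $\Delta$ lie in $\{0,\dots,m\}$, and its null space consists of the constants. A function of order $q$ involves only eigenvalues up to $q$. Therefore $\mathcal E(g)\le m\|g\|^2$ for every $g$, and $\mathcal E(f)\le q\operatorname{Var}f$ when $f$ has order $q$.

**Lemma 1**

(a) *If $h:\Omega\to[0,1]$ is monotone, then $\mathcal E(h)\le\sqrt m/2$.*

(b) *If $f$ has order $q$, then $\mathcal E(f-\Pi f)\le q\operatorname{Var}f$.*

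**Proof.** (a) Let $x\sim P$, and obtain $x^i$ by replacing $x_i$ with an independent copy $x_i'$. Let $s_i(x_i)$ be the mean of $\operatorname{sgn}(x_i-x_i')$ over $x_i'$. Since $h$ is monotone with values in $[0,1]$,

$$(h(x)-h(x^i))^2\le (h(x)-h(x^i))\operatorname{sgn}(x_i-x_i').$$

The left side has mean $2\|h-E_ih\|^2$. By the symmetry between $x_i$ and $x_i'$, the right side has mean $2\langle h,s_i\rangle$. The functions $s_i$ are independent, centered, and bounded by one. Hence

$$\mathcal E(h)\le\Big\langle h-\tfrac12,\sum_i s_i\Big\rangle\le\tfrac12\sqrt m .$$

(b) Put $h=\Pi f$. Since $E_ih$ is monotone, the projection inequality gives $\langle f-h,h-E_ih\rangle\ge0$. Summing over $i$ yields $\langle f-h,\Delta h\rangle\ge0$. Consequently,

$$q\operatorname{Var}f\ge\mathcal E(f)=\mathcal E(h)+\mathcal E(f-h)+2\langle f-h,\Delta h\rangle\ge\mathcal E(f-h).\qquad\blacksquare$$

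## 4 | THE CORRECTION PROBLEM WITHOUT CONSTRAINTS

### 4.1 | Penalized form

Let $\mathcal M_i$ be the cone of functions that are nondecreasing in attribute $i$, and let $\Pi_i$ be the projection onto it. This projection acts separately on each line in direction $i$. On such a line, the classical formula (Robertson, Wright, & Dykstra, 1988) reads

$$(\Pi_i g)(a)=\max_{b\le a}\ \min_{c\ge a}\ \big(\text{weighted mean of $g$ on }[b,c]\big).\tag{1}$$

Parallel lines carry the same weights, and (1) is nondecreasing in the values of $g$. It follows that

$$\Pi_j\mathcal M_i\subseteq\mathcal M_i\quad\text{for all }i,j.\tag{2}$$

Define

$$V(g)=\sum_{i=1}^m\|g-\Pi_ig\|^2,\qquad G(g)=\sum_{i=1}^m(g-\Pi_ig).$$

The value $G(g)(x)$ depends only on the values of $g$ on the $m$ lines through $x$.

**Lemma 2** *The function $V$ is convex with gradient $2G$. For all $g$ and $u$,*

(a) $V(g+u)\le V(g)+2\langle G(g),u\rangle+\mathcal E(u)$,

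(b) $\|g-\Pi g\|^2\le V(g)$.

**Proof.** Let $d_i(g)=\|g-\Pi_ig\|$. As the distance to a convex set, $d_i$ is convex, and so is $V=\sum_i d_i^2$.

(a) The cone $\mathcal M_i$ is invariant under adding functions that do not depend on attribute $i$. Therefore $\Pi_ig+E_iu\in\mathcal M_i$, and $g-\Pi_ig$ is orthogonal to $E_iu$. This gives

$$d_i(g+u)^2\le\|g-\Pi_ig+u-E_iu\|^2=d_i(g)^2+2\langle g-\Pi_ig,u\rangle+\|u-E_iu\|^2 .$$

Summing over $i$ proves (a). Together with convexity, (a) also identifies the gradient.

(b) Projections onto convex sets are nonexpansive. By (2),

$$d_i(\Pi_jg)\le\|\Pi_jg-\Pi_j\Pi_ig\|\le d_i(g),$$

and clearly $d_i(\Pi_ig)=0$. Fix $0<\tau\le1/m$ and put

$$g'=g-\tau G(g)=(1-\tau m)g+\tau\sum_j\Pi_jg .$$

Convexity gives $d_i(g')\le(1-\tau)d_i(g)$ for every $i$. Thus $s=\sqrt{V(g)}$ and $s'=\sqrt{V(g')}$ satisfy $s-s'\ge\tau s$.

On the other hand, (a) and $\mathcal E\le m\|\cdot\|^2$ give $s^2-s'^2\ge\tau(2-\tau m)\|G(g)\|^2$. Combining the two estimates,

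$$(2-\tau m)\|g'-g\|^2\le\tau(s+s')(s-s')\le2(s-s')^2 .$$

Now repeat the step $g\mapsto g'$ indefinitely. The step lengths sum to at most $s\sqrt{2/(2-\tau m)}$, and $V$ tends to zero. The iterates therefore converge to a monotone function within that distance of $g$. Letting $\tau\to0$ proves (b). $\blacksquare$

### 4.2 | Kernel form

For a parameter $\lambda\ge1$, define

$$\langle g,u\rangle_\lambda=\langle g,(1+\Delta/\lambda)u\rangle,\qquad R=(1+\Delta/\lambda)^{-1}.$$

Then $\|u\|_\lambda^2=\|u\|^2+\mathcal E(u)/\lambda$, and $R$ is the integral operator of the reproducing kernel of this norm. If $\nabla F$ is the gradient of $F$ in $L_2(P)$, then $R\nabla F$ is its gradient in the new inner product.

The operator $R$ can be sampled by a *random substitution* $\sigma:\Omega\to\Omega$, constructed as follows:

1. Draw an exponential random variable $\tau$ with mean $1/\lambda$.
2. Put each attribute into a set $S$ independently with probability $1-e^{-\tau}$.
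3. Draw $\zeta\sim P$, and let $\sigma(x)$ agree with $\zeta$ on $S$ and with $x$ elsewhere.

Take $N=2(m+1)^2$ independent substitutions and set

$$\hat Ru=\frac1N\sum_{j=1}^N u\circ\sigma_j .$$

The same substitutions are used for all points $x$.

**Lemma 3** *The operator $\hat R$ maps $\mathcal M$ into $\mathcal M$. For every fixed $u$,*

$$\mathbb E\hat Ru=Ru,\qquad \mathbb E\|\hat Ru\|^2\le\|u\|^2,\qquad \mathbb E\|\hat Ru\|_\lambda^2\le\tfrac32\|Ru\|_\lambda^2\le\tfrac32\|u\|^2 .$$

**Proof.** Every substitution preserves the order of $\Omega$, which proves the first claim. Conditionally on $\tau$, the mean of $u\circ\sigma$ is

$$\prod_i\big(e^{-\tau}+(1-e^{-\tau})E_i\big)u=e^{-\tau\Delta}u .$$

Averaging over $\tau$ gives $Ru$. If $x\sim P$ is independent of $\sigma$, then $\sigma(x)\sim P$. Hence $\mathbb E\|u\circ\sigma\|^2=\|u\|^2$. Convexity now gives $\mathbb E\|\hat Ru\|^2\le\|u\|^2$, and independence gives $\mathbb E\|\hat Ru-Ru\|^2\le\|u\|^2/N$.

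The spectrum of $1+\Delta/\lambda$ lies in $[1,m+1]$. Thus $\|\cdot\|_\lambda^2\le(m+1)\|\cdot\|^2$, and $\|Ru\|_\lambda^2=\langle u,Ru\rangle$ lies between $\|u\|^2/(m+1)$ and $\|u\|^2$. It follows that

$$\mathbb E\|\hat Ru-Ru\|_\lambda^2\le\frac{(m+1)^2}{N}\|Ru\|_\lambda^2=\tfrac12\|Ru\|_\lambda^2 .$$

Adding the squared norm of the mean completes the proof. $\blacksquare$

## 5 | THE ACCELERATED ITERATION

Let $F:\mathbb R^\Omega\to\mathbb R$ be convex and differentiable, and suppose that

$$F(g+u)\le F(g)+\langle\nabla F(g),u\rangle+\tfrac\beta2\|u\|_\lambda^2\quad\text{for all }g,u.\tag{3}$$

Put $a_t=(t+1)/(8\beta)$ and $\theta_t=2/(t+2)$. Starting from $z_0=g_0$, and using independent copies $\hat R_t$ of $\hat R$, define

$$\begin{aligned}
w_t&=(1-\theta_t)g_t+\theta_tz_t,\\
z_{t+1}&=z_t-a_t\hat R_t\nabla F(w_t),\\
g_{t+1}&=(1-\theta_t)g_t+\theta_tz_{t+1}.
\end{aligned}\tag{4}$$

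**Lemma 4** *For every fixed $h$ and every $T\ge1$,*

$$\mathbb EF(g_T)\le F(h)+\frac{8\beta}{T^2}\|g_0-h\|_\lambda^2 .$$

*If $h$ minimizes $F$, then also $\mathbb E\|g_T-h\|_\lambda^2\le\|g_0-h\|_\lambda^2$.*

**Proof.** Put $A_t=t(t+1)/(16\beta)$. Then $A_{t+1}=A_t+a_t$, $\theta_t=a_t/A_{t+1}$, and $\beta\theta_ta_t\le1/4$.

Condition on the first $t$ steps, and write $\xi=R\nabla F(w_t)$ and $\hat\xi=\hat R_t\nabla F(w_t)$. By Lemma 3, $\mathbb E\hat\xi=\xi$ and $\mathbb E\|\hat\xi\|_\lambda^2\le\frac32\|\xi\|_\lambda^2$. Since $g_{t+1}=w_t-\theta_ta_t\hat\xi$, inequality (3) gives

$$\mathbb EF(g_{t+1})\le F(w_t)-\theta_ta_t\big(1-\tfrac34\beta\theta_ta_t\big)\|\xi\|_\lambda^2\le F(w_t)-\tfrac34\theta_ta_t\|\xi\|_\lambda^2 .$$

Convexity and the identity $A_{t+1}w_t=A_tg_t+a_tz_t$ give

$$A_{t+1}F(w_t)\le A_tF(g_t)+a_tF(h)+a_t\langle\xi,z_t-h\rangle_\lambda .$$

Finally,

$$\tfrac12\mathbb E\|z_{t+1}-h\|_\lambda^2\le\tfrac12\|z_t-h\|_\lambda^2-a_t\langle\xi,z_t-h\rangle_\lambda+\tfrac34a_t^2\|\xi\|_\lambda^2 .$$

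Multiply the first inequality by $A_{t+1}$ and add the other two. All terms containing $\xi$ cancel. Therefore the expectation of

$$A_t\big(F(g_t)-F(h)\big)+\tfrac12\|z_t-h\|_\lambda^2$$

is nonincreasing in $t$. Its initial value is $\frac12\|g_0-h\|_\lambda^2$, which proves the first assertion.

If $h$ is a minimizer, the same bound gives $\mathbb E\|z_t-h\|_\lambda^2\le\|g_0-h\|_\lambda^2$ for all $t$. The second assertion follows because $g_T$ is a fixed convex combination of $z_1,\dots,z_T$. $\blacksquare$

**Cost of one value.** For each objective used below, $\nabla F(g)(x)$ is an explicit function of $f(x)$, $g(x)$, and $G(g)(x)$. To evaluate $(g_{t+1},z_{t+1})$ at $x$, it therefore suffices to know

- the pair $(g_t,z_t)$ at $x$ and on the lines through $\sigma_1(x),\dots,\sigma_N(x)$, and
- the values of $f$ at these $N$ points.

Here the $\sigma_j$ are the substitutions of step $t$. This takes at most $1+NmL$ recursive calls and, by (1), polynomially many further operations. None of the points depends on the values of $f$. Hence, if $g_0$ has a local evaluator, then so does $g_T$, and

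$$\operatorname{cost}(g_T)\le(mL)^{O(T)}\operatorname{cost}(g_0).\tag{5}$$

The additional seed consists of the $NT$ substitutions.

## 6 | MEASURE CORRECTION: FROM QUERIES TO MONOTONE VALUES

**Theorem 1** *In the setting of Section 3.1, let $0<\varepsilon\le1/2$. There are local evaluators with the following guarantees.*

(a) *For $f:\Omega\to[0,1]$, the cost is $(mL)^{O(m^{1/4}/\varepsilon)}$ and the output $g$ takes values in $[0,1]$. There is a monotone $h:\Omega\to[0,1]$, determined by $f$ and the seed, such that*

$$\mathbb E\|h-f\|_1\le D_1(f)+\varepsilon,\qquad \mathbb E\|g-h\|^2\le\varepsilon^2 .$$

(b) *For $f:\Omega\to[0,1]$, the cost is $(mL)^{O(m^{1/4}/\varepsilon^2)}$ and $\mathbb E\|g-\Pi f\|^2\le\varepsilon^2$.*

(c) *For $f:\Omega\to\mathbb R$ of a given order $q$, the cost is $(mL)^{O(\sqrt q/\varepsilon^2)}$ and $\mathbb E\|g-\Pi f\|^2\le\varepsilon^2\operatorname{Var}f$.*

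**Proof of (a).** Put $\gamma=\varepsilon/4$. Let $\phi$ be the Huber function, given by $\phi(r)=r^2/(2\gamma)$ for $|r|\le\gamma$ and $\phi(r)=|r|-\gamma/2$ otherwise. It is convex, its derivative is $1/\gamma$-Lipschitz, and $|r|-\gamma/2\le\phi(r)\le|r|$. Take

$$F(g)=\int\phi(g-f)\,dP+\frac{V(g)}{2\gamma},\qquad \lambda=\sqrt m,\qquad g_0=\tfrac12 .$$

By Lemma 2(a), the quadratic remainder of $F$ is at most $(\|u\|^2+\mathcal E(u))/(2\gamma)$. Thus (3) holds with $\beta=\lambda/\gamma$.

Let $h^*$ be a monotone $L_1$ minimizer with values in $[0,1]$. Then $F(h^*)\le D_1(f)$, and Lemma 1(a) gives $\|g_0-h^*\|_\lambda^2\le\frac14+\frac12$. For $T=\lceil3m^{1/4}/\gamma\rceil$, Lemma 4 yields

$$\mathbb EF(g_T)\le D_1(f)+\gamma .$$

For every $g$, Lemma 2(b) and the inequality $\sqrt V\le V/(4\gamma)+\gamma$ give

$$\|\Pi g-f\|_1\le\|g-f\|_1+\sqrt{V(g)}\le F(g)-\frac{V(g)}{4\gamma}+\frac32\gamma .$$

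Consequently,

$$\mathbb E\big[\|\Pi g_T-f\|_1-D_1(f)\big]+\frac{\mathbb EV(g_T)}{4\gamma}\le\frac52\gamma .$$

Both terms on the left are nonnegative. The first is therefore at most $\varepsilon$, and

$$\mathbb E\|g_T-\Pi g_T\|^2\le\mathbb EV(g_T)\le10\gamma^2\le\varepsilon^2 .$$

Let $g$ and $h$ be the functions $g_T$ and $\Pi g_T$ clipped to $[0,1]$. Clipping preserves both bounds, and (5) gives the cost.

**Proof of (b) and (c).** Put $h=\Pi f$, $\rho=\|f-h\|$, and $\gamma=\varepsilon^2/2$. Take

$$F(g)=\frac12\|g-f\|^2+\frac{V(g)}{2\gamma}.$$

Again, (3) holds with $\beta=\lambda/\gamma$ for any $\lambda\ge1$. The projection inequality $\langle f-h,\Pi g-h\rangle\le0$ and Lemma 2(b) give

$$\langle f-h,g-h\rangle\le\langle f-h,g-\Pi g\rangle\le\rho\sqrt{V(g)}\le\frac{V(g)}{2\gamma}+\frac{\gamma\rho^2}{2}.$$

Expanding $\|g-f\|^2$ around $h$, we obtain

$$F(g)\ge F(h)+\tfrac12\|g-h\|^2-\tfrac12\gamma\rho^2 .$$

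Lemma 4 therefore implies

$$\mathbb E\|g_T-h\|^2\le\gamma\rho^2+\frac{16\lambda}{\gamma T^2}\|g_0-h\|_\lambda^2 .\tag{6}$$

For (b), choose $\lambda=\sqrt m$, $g_0=\frac12$, and $s=1$. For (c), choose $\lambda=q$, $g_0=f$, and $s^2=\operatorname{Var}f$. In both cases $\rho\le s$, because constants are monotone. The corresponding part of Lemma 1 gives $\|g_0-h\|_\lambda^2\le2s^2$.

With $T=\lceil6\sqrt\lambda/\gamma\rceil$, the right side of (6) is at most $2\gamma s^2=\varepsilon^2s^2$. The costs follow from (5). $\blacksquare$

The outputs of Theorem 1 are monotone only up to the accuracy $\varepsilon$. The next lemma shows that this remaining defect can be reduced geometrically, at a much lower cost than decreasing $\varepsilon$.

**Lemma 5** *Let $g$ be the output of a local evaluator. Suppose that $\mathbb E\|g-h\|^2\le\delta^2$, where $0<\delta\le1$ and $h:\Omega\to[0,1]$ is a monotone function that may depend on the seed. For every integer $K\ge1$, there is a local evaluator whose output $g'$ satisfies*

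$$\mathbb E\|g'-h\|^2\le(7\delta)^2,\qquad \mathbb E\|g'-\Pi g'\|^2\le4^{-K}\delta^2 .$$

*Its cost is at most $(mL)^{O(m^{1/4}K^{3/2}/\delta)}$ times the cost of $g$.*

The proof is given in the Appendix.

**Theorem 2** *In the setting of Section 3.1, let $p\in\{1,2\}$ and $0<\varepsilon,\eta\le1/2$. There is a local evaluator of cost*

$$(mL)^{O\left(m^{1/4}\left(\varepsilon^{-p}+\varepsilon^{-1}\log^{3/2}(1/\eta)\right)\right)}$$

*with the following property. For every $f:\Omega\to[0,1]$, there is a monotone $\mu:\Omega\to[0,1]$, determined by $f$ and the seed, such that the output $g$ satisfies*

$$\mathbb E\|\mu-f\|_p\le D_p(f)+\varepsilon,\qquad \Pr_{\text{seed},\,x\sim P}\big[g(x)\ne\mu(x)\big]\le\eta .$$

*For $p=1$ and Boolean $f$, both $g$ and $\mu$ can be taken to be Boolean.*

**Proof.** Put $\delta=\varepsilon/9$. Apply Theorem 1 with accuracy $\delta$, using part (a) if $p=1$ and part (b) with $h=\Pi f$ if $p=2$. In both cases $\mathbb E\|h-f\|_p\le D_p(f)+\delta$.

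Next apply Lemma 5 with $K=\lceil\log_2(1/\eta)\rceil$. Since $\Pi$ is nonexpansive and fixes $h$,

$$\mathbb E\|\Pi g'-f\|_p\le D_p(f)+8\delta,\qquad \mathbb E\|g'-\Pi g'\|_1\le\eta\delta .$$

Add a uniform variable $U\in(0,1)$ to the seed. Let $r(t)$ be $\delta\lfloor t/\delta+U\rfloor$ clipped to $[0,1]$, and set $g=r\circ g'$ and $\mu=r\circ\Pi g'$.

The map $r$ is nondecreasing, so $\mu$ is monotone. For $b\in[0,1]$ we have $|r(t)-b|\le|t-b|+\delta$, which proves the bound on the distance. Moreover, $\Pr_U[r(t)\ne r(t')]\le|t-t'|/\delta$, which proves the bound on disagreements.

In the Boolean case, use $r(t)=\mathbf 1[t>U]$ instead. Then $\mathbb E_U|r(t)-b|\le|t-b|$ for $b\in\{0,1\}$, and $\Pr_U[r(t)\ne r(t')]\le|t-t'|$. The same conclusions follow. $\blacksquare$

## 7 | THE DISTANCE TO MONOTONICITY

For Boolean $f$, the quantity $D_1(f)$ is the smallest probability mass of labels that must be changed to make $f$ monotone. This follows from the random threshold in the preceding proof (compare Fallah Tehrani et al., 2020, Theorem 2).

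We use the following consequence of the lower bound of Chen et al. (2024). There is a constant $\varepsilon_0>0$ such that, on the uniform cube, every nonadaptive algorithm that estimates $D_1(f)$ within $\varepsilon_0$ with probability at least $2/3$, for all Boolean $f$, makes $2^{\Omega(m^{1/4})}$ queries.

**Theorem 3** *In the setting of Section 3.1, let $f:\Omega\to[0,1]$ and $0<\varepsilon\le1/2$. Then $D_1(f)$ can be estimated within $\varepsilon$, with probability at least $2/3$, by $(mL)^{O(m^{1/4}/\varepsilon)}$ nonadaptive queries and operations.*

*In particular, for Boolean functions on the uniform cube and every fixed $\varepsilon\le\varepsilon_0$, the nonadaptive query complexity of this problem is $2^{\tilde\Theta(m^{1/4})}$.*

**Proof.** Apply Theorem 1(a) with accuracy $\delta=\varepsilon/9$. Since $\|h-f\|_1\ge D_1(f)$ for every seed,

$$\mathbb E\Big|\|g-f\|_1-D_1(f)\Big|\le\mathbb E\|g-h\|_1+\mathbb E\big[\|h-f\|_1-D_1(f)\big]\le2\delta .$$

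Return the average of $|g-f|$ over $\lceil\delta^{-2}\rceil$ independent points drawn from $P$. The summands lie in $[0,1]$, so sampling adds at most $\delta$ to the expected absolute error. The total is at most $\varepsilon/3$, and Markov's inequality gives the success probability.

All query points are fixed before any value of $f$ is seen. The final assertion follows from the cited lower bound. $\blacksquare$

The proof shows that, for small fixed $\varepsilon$, no local evaluator with the guarantee of Theorem 1(a) has cost $2^{o(m^{1/4})}$. Table 1 summarizes the bounds.

**TABLE 1** Costs on the uniform cube at small fixed accuracy

| Task | Cost | Source |
|---|---|---|
| Distance of a Boolean function to monotonicity | $2^{\tilde O(\sqrt m)}$ | Lange and Vasilyan (2023) |
| Same task, nonadaptive lower bound | $2^{\Omega(m^{1/4})}$ | Chen et al. (2024) |
| Same task, nonadaptive upper bound | $2^{O(m^{1/4}\log m)}$ | Theorem 3 |
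| One value of a nearly optimal correction of a $[0,1]$-valued function, with failure probability $1/\mathrm{poly}(m)$ on a random point | $2^{\tilde O(m^{1/4})}$ | Theorem 2 |
| One value of the isotonic regression of a $q$-additive game, in relative mean square | $m^{O(\sqrt q)}$ | Theorem 1(c) |

## 8 | CONCLUDING REMARKS

Approximate measure correction can be carried out on an implicitly given set function, such as the dual solution of a Choquet kernel machine. For bounded functions and fixed accuracy, one corrected value costs $2^{\tilde O(m^{1/4})}$, far less than learning a monotone function. For fixed order $q$ and fixed accuracy, the cost is polynomial. The same argument determines the nonadaptive complexity of tolerant monotonicity testing at small fixed accuracy, up to a logarithmic factor in the exponent.

Three limitations remain. The evaluator of Theorem 2 may disagree with its monotone function on a small set of points, whereas the $2^{\tilde O(\sqrt m)}$ methods return functions that are monotone everywhere. The optimality statement concerns nonadaptive algorithms and does not cover the dependence on $\varepsilon$. Finally, the bounds are asymptotic, and we do not claim that the recursion is practical for small $m$.

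## APPENDIX A

**Proof of Lemma 5.** For a random function $X$, write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. Put

$$\lambda=K\sqrt m/\delta^2,\qquad T=\lceil10\sqrt\lambda\rceil,\qquad g^{(0)}=g .$$

For $k=0,\dots,K-1$, perform the following phase with fresh randomness:

1. Draw a copy $S_k$ of $\hat R$ and set $u_k=S_kg^{(k)}$.
2. Run $T$ steps of (4) for $F=V$, starting from $u_k$, and call the result $g^{(k+1)}$.

By Lemma 2(a), we may take $\beta=2\lambda$ in the second step. The output is $g'=g^{(K)}$. There are $K(T+1)=O(m^{1/4}K^{3/2}/\delta)$ levels of recursion, which gives the stated cost.

*Distance from monotonicity.* Let $e_k=\|g^{(k)}-\Pi g^{(k)}\|_*$, so that $e_0\le\delta$. By Lemma 3, the function $h_k=S_k\Pi g^{(k)}$ is monotone and satisfies

$$\mathbb E\|u_k-h_k\|_\lambda^2\le\tfrac32e_k^2 .$$

Condition on all random choices up to and including $S_k$. Then $h_k$ is a fixed minimizer of $V$, with $V(h_k)=0$. Applying Lemma 4, averaging, and using Lemma 2(b), we get

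$$e_{k+1}^2\le\mathbb EV(g^{(k+1)})\le\frac{16\lambda}{T^2}\cdot\frac32e_k^2\le\frac14e_k^2 .$$

Thus $e_k\le2^{-k}\delta$, which proves the second assertion of the lemma.

*Distance from $h$.* The second part of Lemma 4 gives $\mathbb E\|g^{(k+1)}-h_k\|_\lambda^2\le\frac32e_k^2$. Hence

$$\|g^{(k+1)}-u_k\|_*\le2\sqrt{3/2}\;e_k\le\tfrac52e_k .$$

Define $b_0=h$ and $b_{k+1}=S_kb_k$. The operator $S_k$ is independent of $g^{(k)}-b_k$, so Lemma 3 yields

$$\|g^{(k+1)}-b_{k+1}\|_*\le\|g^{(k)}-b_k\|_*+\tfrac52e_k .$$

Summing over $k$ gives $\|g'-b_K\|_*\le6\delta$.

Conditionally on $h$, Lemma 3 gives $\mathbb Eb_K=R^Kh$ and $\mathbb E\|b_K\|^2\le\|h\|^2$. For $t\ge0$ we have $1-(1+t/\lambda)^{-K}\le Kt/\lambda$. Applying this to the eigenvalues of $\Delta$ and using Lemma 1(a),

$$\mathbb E\big[\|b_K-h\|^2\,\big|\,h\big]\le2\langle h,(1-R^K)h\rangle\le\frac{2K\mathcal E(h)}{\lambda}\le\delta^2 .$$

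The triangle inequality now gives $\|g'-h\|_*\le7\delta$. $\blacksquare$
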